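\documentclass[11pt,a4paper]{article}

\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,array}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\avg}[1]{\left\langle #1\right\rangle_t}
\newcommand{\p}{\partial}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}

\title{A hand-checkable lower bound of $0.92$ for Fisher-information convexity along the planar heat flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $I(t)$ be the Fisher information of a probability measure on $\R^2$ after heat flow for a time $t>0$. We give a short, self-contained proof that
\[
 I(t)I''(t)\geq 0.92\,[I'(t)]^2.
\]
This falls short of the constant $0.926764$, which Abu-Ajamieh and Huo obtained from a computer-verified identity in fifteen variables with eleven Gram matrices of size up to $106$. We therefore do not recover their theorem at full strength. In exchange, the whole certificate is printed here and can be checked by hand. It is built from three piecewise polynomial functions, of degree at most three, of the scalar $\nabla^2\sqrt f/\sqrt f$, where $f$ is the density. Four completed squares reduce the inequality to the sign of a quadratic form given by one $3\times3$ matrix depending on one real variable.
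\end{abstract}

\section{Introduction}

Fix a probability measure $\mu$ on $\R^2$. For $t>0$ put
\begin{equation}
 f_t=\mu*\gamma_t,\qquad \gamma_t(x)=\frac1{2\pi t}\,e^{-|x|^2/(2t)}.
\end{equation}
This is a smooth positive solution of $\p_tf_t=\frac12\nabla^2f_t$, with Fisher information
\begin{equation}
 I(t)=\int_{\R^2}d^2x\,\frac{\p_if_t\,\p_if_t}{f_t}.
\end{equation}
We use the summation convention for the indices $i,j,k\in\{1,2\}$. Let $c_*$ be the largest $c$ for which
\begin{equation}
 II''\geq c\,(I')^2
 \label{eq:main}
\end{equation}
holds for all $\mu$ and all $t>0$.

Cheng and Geng conjectured that Fisher information is log-convex along the heat flow, which is the case $c=1$ \cite{CG}. On the line this is a theorem of Ledoux, Nair, and Wang \cite{LNW}. In the plane, Liu and Gao obtained $c_*\geq1/2$ \cite{LG}, and Zou, Fan, Gao, and Wang showed that $c_*<1$ \cite{ZFGW}. The best bounds known to us,
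\begin{equation}
 0.926764\leq c_*<0.94176665012062,
 \label{eq:AH}
\end{equation}
are due to Abu-Ajamieh and Huo \cite{AH}. Their lower bound comes from semidefinite programming, and its verification involves $925$ coefficient equations and $491$ principal minors. The result proved here is
\begin{equation}
 \boxed{c_*\geq0.92.}
 \label{eq:result}
\end{equation}

We keep the outline of \cite{AH}: linearize \eqref{eq:main}, add the weighted divergence of a non-polynomial vector field, and prove that the resulting integrand is nonnegative. Our moment estimate is also the one used there. Adding divergences to reach a pointwise inequality is an older technique, used in \cite{CG,LNW,LG} and made systematic by J\"ungel and Matthes \cite{JM}.

The simplification comes from organizing the calculation around $H=\nabla^2\sqrt{f_t}/\sqrt{f_t}$. Up to a factor, this is the Bohm potential, the first variation of Fisher information (see \cite{GST}). We write $I''$ so that third derivatives enter only through $\p_iH$, and we choose a vector field whose divergence has the same property. The third derivatives can then be removed by completing two squares. All the non-polynomial dependence is carried by functions of $H$ alone.

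\paragraph{Scope.}
The bound \eqref{eq:result} covers the same measures and times as the lower bound in \eqref{eq:AH}, but its constant is smaller by $0.006764$. No result of \cite{AH} is used in its proof. We do not address the upper bound.

\section{Heat-flow identities for the square root of the density}
\label{sec:identities}

Write $\avg\Phi=\int d^2x\,f_t\Phi$. With subscripts on $w$ denoting derivatives, define
\begin{equation}
 w\equiv\tfrac12\log f_t,\qquad z\equiv w_iw_i,\qquad
 H\equiv w_{ii}+z=\frac{\nabla^2\sqrt{f_t}}{\sqrt{f_t}},\qquad S\equiv H+z.
\end{equation}
The weighted divergence of a vector field $X_i$ is
\begin{equation}
 \D_iX_i\equiv f_t^{-1}\p_i(f_tX_i)=\p_iX_i+2w_iX_i.
\end{equation}
In particular $\D_iw_i=S$. If $X_i$ is locally Lipschitz and $\avg{|X|+|\D_iX_i|}<\infty$, then
\begin{equation}
 \avg{\D_iX_i}=0.
 \label{eq:IBP}
\end{equation}
Indeed, take $\chi$ smooth, compactly supported, and equal to one near the origin. Integration by parts gives $\avg{\chi(x/R)\D_iX_i}=O(1/R)$, and we let $R\to\infty$.

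We first settle integrability. For a multi-index $\alpha$, the ratio $(\p^\alpha f_t/f_t)(x)$ is the mean of the polynomial $(\p^\alpha\gamma_t/\gamma_t)(x-y)$ under the probability measure $\gamma_t(x-y)\mu(dy)/f_t(x)$. Jensen's inequality gives, for $1\leq p<\infty$,
\begin{equation}
 \avg{\left|\frac{\p^\alpha f_t}{f_t}\right|^p}
 \leq\int d^2x\,\gamma_t\left|\frac{\p^\alpha\gamma_t}{\gamma_t}\right|^p
 =C_{\alpha,p}\,t^{-p|\alpha|/2}.
 \label{eq:moments}
\end{equation}
Polynomials in these ratios form an algebra that contains $w_i$ and is closed under $\p_i$ and $\p_t$. Each element $\Phi$ has all moments bounded locally uniformly in $t>0$. Hence \eqref{eq:IBP} applies to every vector field with components in this algebra.

The heat equation reads $\p_tf_t=Sf_t$. By Fubini's theorem, $\avg\Phi$ is an indefinite integral in $t$ of $\avg{\p_t\Phi+S\Phi}$. The latter is continuous, by the same argument applied to $\p_t\Phi+S\Phi$. Using \eqref{eq:IBP} with $X_i=\Phi w_i$, we obtain
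\begin{equation}
 \frac d{dt}\avg\Phi=\avg{\p_t\Phi-w_i\p_i\Phi}.
 \label{eq:transport}
\end{equation}

Now $I=4\avg z$. From $\p_tw=S/2$ we get
\begin{equation}
 \p_tz=w_i\p_iS,\qquad \p_tH=\tfrac12\D_i\p_iS.
\end{equation}
Taking $\Phi=z$ in \eqref{eq:transport} gives
\begin{equation}
 \boxed{I'=4\avg{w_i\p_iH}=-4\avg{HS}.}
 \label{eq:I1}
\end{equation}
Taking $\Phi=HS$ gives
\[
 I''=-4\avg{\tfrac12(S+H)\D_i\p_iS-Sw_i\p_iH}
 =\avg{2\,\p_i(S+H)\,\p_iS+4Sw_i\p_iH},
\]
that is,
\begin{equation}
 \boxed{I''=4\avg{\p_iH\,\p_iH+\tfrac32\p_iH\,\p_iz+\tfrac12\p_iz\,\p_iz+(H+z)w_i\p_iH}.}
 \label{eq:I2}
\end{equation}

We also need Bochner's identity. Since $\nabla^2z=2w_{ij}w_{ij}+2w_i\p_i(H-z)$, it takes the form
\begin{equation}
 \D_i\p_iz=2w_{ij}w_{ij}+2w_i\p_iH.
 \label{eq:Bochner}
\end{equation}
Its mean shows that $I'=-4\avg{w_{ij}w_{ij}}$. The logarithm of a probability density on $\R^2$ cannot be affine, so $I'<0$ and $I>0$.

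\section{The explicit lower-bound certificate}
\label{sec:certificate}

Terminating decimals in this section are exact unless we say that they have been rounded.

\subsection{Why a linear inequality is enough}

Set $K=1.0869$, so that $1/K>0.92$. We shall prove that
\begin{equation}
 I''+2I'+KI\geq0
 \label{eq:linear}
\end{equation}
for all $\mu$ and all $t>0$. Dilating $\mu$ by $\sqrt\tau$ and replacing $t$ by $\tau t$ multiplies $I,I',I''$ by $\tau^{-1},\tau^{-2},\tau^{-3}$, respectively. Thus \eqref{eq:linear} implies
\begin{equation}
 I''+2\tau I'+K\tau^2I\geq0\qquad(\tau>0),
 \label{eq:tau}
\end{equation}
and optimizing in $\tau$ will give \eqref{eq:main} with $c=1/K$.

By \eqref{eq:I1} and \eqref{eq:I2}, the left side of \eqref{eq:linear} equals $4\avg\E$, where
\begin{equation}
 \E\equiv\p_iH\,\p_iH+\tfrac32\p_iH\,\p_iz+\tfrac12\p_iz\,\p_iz+(H+z+2)w_i\p_iH+Kz.
 \label{eq:E}
\end{equation}
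We look for a vector field $J_i$ such that $\E+\D_iJ_i\geq0$ almost everywhere.

\subsection{Four weighted divergences}

Define
\begin{equation}
 V_i\equiv(2w_{ij}-w_{kk}\delta_{ij})w_j=\p_iz-(H-z)w_i.
\end{equation}
Fix a point where $z>0$, and choose Cartesian axes so that $w_1=\sqrt z$ and $w_2=0$ at that point. There we put
\begin{equation}
 a_1\equiv w_{11}-w_{22},\qquad a_2\equiv2w_{12},\qquad g_i\equiv\p_iH/\sqrt z.
\end{equation}
Then
\begin{equation}
 V_i=\sqrt z\,a_i,\qquad
 \p_iz=\sqrt z\,\bigl(a_i+(H-z)\delta_{i1}\bigr),\qquad
 2w_{ij}w_{ij}=a_ia_i+(H-z)^2.
 \label{eq:frame}
\end{equation}
This is where dimension two is used. Equation \eqref{eq:E} becomes
\begin{equation}
 \E=z\Bigl[g_ig_i+\tfrac32a_ig_i+\bigl(2+\tfrac52H-\tfrac12z\bigr)g_1
 +\tfrac12a_ia_i+(H-z)a_1+\tfrac12(H-z)^2+K\Bigr].
 \label{eq:Eframe}
\end{equation}
The product rule, together with \eqref{eq:Bochner}, \eqref{eq:frame}, and $\D_iw_i=H+z$, gives
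\begin{equation}
\begin{aligned}
 \D_iV_i&=a_ia_i+z\,(g_1+a_1-H+z),\\
 \D_i(zV_i)&=z\,(2a_ia_i+zg_1+Ha_1-Hz+z^2),\\
 \D_i(zw_i)&=z\,(2H+a_1),\\
 \D_i(z^2w_i)&=z^2\,(3H-z+2a_1).
\end{aligned}
\label{eq:four}
\end{equation}

\subsection{Completing the squares}

Let $\beta$ and $\varphi$ be continuous piecewise polynomial functions on $\R$, and take
\begin{equation}
 \boxed{J_i=\Bigl(\beta(H)+\frac z8\Bigr)V_i+\Bigl(\varphi(H)+\frac{13z}{25}\Bigr)z\,w_i.}
 \label{eq:J}
\end{equation}
From now on the argument $H$ is omitted, and primes on $\beta,\varphi$ denote derivatives in $H$. The divergence of $J_i$ is a combination of the four expressions \eqref{eq:four}, plus the chain-rule terms $z\beta'a_ig_i+z^2\varphi'g_1$. Introduce the vectors
\begin{equation}
 v\equiv(a_1,\ z,\ 1)^T,\qquad
 \ell\equiv\bigl(\tfrac32+\beta',\ \ \varphi'-\tfrac38,\ \ 2+\tfrac52H+\beta\bigr)^T.
\end{equation}
Adding \eqref{eq:Eframe} and collecting terms, we find
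\begin{equation}
\begin{aligned}
 \E+\D_iJ_i=\beta a_ia_i+z\Bigl[&g_ig_i+(\ell\cdot v)g_1+\ell_1a_2g_2+\tfrac34a_ia_i
 +\bigl(0.04z+\tfrac98H+\beta+\varphi\bigr)a_1\\
 &+0.105z^2+(0.435H+\beta)z+K+\tfrac12H^2+2H\varphi-H\beta\Bigr].
\end{aligned}
\label{eq:collected}
\end{equation}

Let $\xi$ be a third function of $H$. It will never be differentiated, so it need not be continuous. Define the symmetric matrix
\begin{equation}
 M\equiv
 \begin{pmatrix}
 3&0.08&\frac94H+2\varphi+2\beta(1+2\xi)\\
 *&0.42&0.87H+2\beta(1-\xi^2)\\
 *&*&4K+2H^2+8H\varphi-4H\beta
 \end{pmatrix}-\ell\ell^T,
 \label{eq:M}
\end{equation}
which depends only on $H$. Then \eqref{eq:collected} is the identity
\begin{equation}
 \boxed{\begin{aligned}
 4(\E+\D_iJ_i)={}&z(2g_1+\ell\cdot v)^2+z(2g_2+\ell_1a_2)^2+4\beta(a_1-\xi z)^2\\
 &+(4\beta+zM_{11})\,a_2^2+z\,v^TMv.
 \end{aligned}}
 \label{eq:certificate}
\end{equation}
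The right side is nonnegative provided that, for every $H\in\R$,
\begin{equation}
 \beta\geq0,\qquad M_{11}\geq0,\qquad v^TMv\geq0\quad\text{for all }a_1\in\R,\ z\geq0.
 \label{eq:conditions}
\end{equation}

\subsection{The three functions and their verification}
\label{sec:check}

We make the following choice.
\begin{center}
\small
\begin{tabular}{llll}
\toprule
Range&$\beta$&$\varphi$&$\xi$\\
\midrule
$H=-0.3-y,\ y>0$&$0.1183+0.25y$&$1.149308-0.42y$&$-0.2$\\
$-0.3\leq H\leq1$&$0.07(1-H)^2$&$1.289+0.508H+0.122H^2-0.064H^3$&$H+0.2$\\
$H=1+y,\ y>0$&$0$&$1.855+0.56y$&$0$\\
\bottomrule
\end{tabular}
\end{center}
The functions $\beta$ and $\varphi$ are continuous, and $\beta\geq0$. At the two break points we assign to $\beta'$ and $\varphi'$ the values given by the middle row.

On the three ranges, $(\ell_1,\ell_2)$ equals, respectively,
\[
 (1.25,\ 0.045),\qquad(1.36+0.14H,\ \ 0.133+0.244H-0.192H^2),\qquad(1.5,\ 0.185).
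\]
Hence $0\leq\ell_1\leq1.5$ and $0\leq\ell_2\leq0.22$ everywhere, so that
\begin{equation}
 M_{11}\geq0.75,\qquad M_{22}\geq0.37,\qquad|M_{12}|\leq0.25.
\end{equation}
The first two leading principal minors of $M$ are therefore positive, and \eqref{eq:conditions} holds wherever $\det M>0$. We use this on the first two ranges.

\paragraph{The range $H=-0.3-y$.}
Here \eqref{eq:M} gives
\[
\begin{aligned}
 M_{11}&=1.4375,&\qquad M_{13}&=0.055201+0.0225y,\\
 M_{12}&=0.02375,&M_{23}&=-0.0954375-0.28875y,\\
 M_{22}&=0.417975,&M_{33}&=0.03897591-0.055914y+1.2975y^2.
\end{aligned}
\]
The determinant is quadratic in $y$. Rounding its coefficients down gives
\[
 \det M\geq0.0087-0.115y+0.65y^2,
\]
which is positive because $0.115^2<4\cdot0.0087\cdot0.65$.

\paragraph{The range $-0.3\leq H\leq1$.}
The entries of $M$ are polynomials with the following coefficients.
\begin{center}
\begin{tabular}{lrrrrr}
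\toprule
&$1$&$H$&$H^2$&$H^3$&$H^4$\\
\midrule
$M_{11}$&$1.1504$&$-0.3808$&$-0.0196$&&\\
$M_{12}$&$-0.10088$&$-0.35046$&$0.22696$&$0.02688$&\\
$M_{22}$&$0.402311$&$-0.064904$&$-0.008464$&$0.093696$&$-0.036864$\\
$M_{13}$&$-0.0412$&$-0.3454$&$-0.5456$&$0.1422$&\\
$M_{23}$&$-0.14091$&$-0.27376$&$-0.08131$&$0.66004$&$-0.12656$\\
$M_{33}$&$0.0627$&$0.2616$&$0.7646$&$0.3656$&$-0.5169$\\
\bottomrule
\end{tabular}
\end{center}
Multiplying out gives $10^5\det M=\sum_{n=0}^{10}d_nH^n$. The rounded coefficients $p_n=\lfloor d_n\rfloor$ are listed below. So are the integers $b_n=\sum_{m\leq n}\binom{10-m}{n-m}p_m$, which satisfy
\[
 \sum_{n=0}^{10}p_nH^n=\sum_{n=0}^{10}b_ne_n,\qquad e_n\equiv H^n(1-H)^{10-n}.
\]
\begin{center}
\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l*{11}{r}}
\toprule
$n$&0&1&2&3&4&5&6&7&8&9&10\\
\midrule
$p_n$&$368$&$-901$&$4191$&$-11963$&$-3861$&$58206$&$-43213$&$-9466$&$7505$&$-421$&$9$\\
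$b_n$&$368$&$2779$&$12642$&$33289$&$31342$&$-2277$&$28321$&$106989$&$94223$&$26561$&$454$\\
\bottomrule
\end{tabular}
\end{center}

For $0\leq H\leq1$ we have $10^5\det M\geq\sum b_ne_n$ and $e_n\geq0$. The only negative coefficient is $b_5$. Its term is absorbed by its two neighbours, because $e_5=\sqrt{e_4e_6}\leq e_4+e_6$. Hence $10^5\det M\geq b_0e_0+b_{10}e_{10}>0$.

For $-0.3\leq H<0$, the only negative terms $d_nH^n$ are those with $n=4,5,6$. Their total absolute value is at most
\[
 \bigl(3861\cdot0.3+58207\cdot0.3^2+43213\cdot0.3^3\bigr)|H|^3<7600\,|H|^3<d_3H^3.
\]
So again $\det M>0$.

\paragraph{The range $H=1+y$.}
Now
\[
\begin{aligned}
 M_{11}&=0.75,&\qquad M_{13}&=-0.79-0.38y,\\
 M_{12}&=-0.1975,&M_{23}&=0.0375+0.4075y,\\
 M_{22}&=0.385775,&M_{33}&=0.9376+0.82y+0.23y^2.
\end{aligned}
\]
Completing the square in $a_1$ gives
\[
\begin{aligned}
 M_{11}\,v^TMv={}&(M_{11}a_1+M_{12}z+M_{13})^2+\bigl(0.250325z^2-0.2558z+0.0791\bigr)\\
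 &+y\,(0.46115z+0.0146+0.0281y).
\end{aligned}
\]
The second term is positive because $0.2558^2<4\cdot0.250325\cdot0.0791$. The third is nonnegative because $y,z\geq0$. This proves \eqref{eq:conditions} for every $H$.

\subsection{Integrating the pointwise inequality}

The corners of $\beta$ and $\varphi$ cause no difficulty. The field $J_i$ is locally Lipschitz. Moreover $\p_iH=0$ almost everywhere on the level sets $\{H=-0.3\}$ and $\{H=1\}$, so the chain rule used above holds almost everywhere with our convention at the break points.

By \eqref{eq:certificate} and \eqref{eq:conditions}, we have $\E+\D_iJ_i\geq0$ almost everywhere on $\{z>0\}$. On $\{z=0\}$ the vectors $w_i$, $V_i$, and $\p_iz$ vanish, and almost everywhere on this set
\[
 \E+\D_iJ_i=\p_iH\,\p_iH+\beta\bigl[(w_{11}-w_{22})^2+4w_{12}^2\bigr]\geq0.
\]
Finally, $\beta$ and $\varphi$ have bounded derivatives. Thus $|J|$ and $|\D_iJ_i|$ are bounded by polynomials in the derivatives of $w$, and they have finite means by \eqref{eq:moments}. Equation \eqref{eq:IBP} now gives
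\begin{equation}
 I''+2I'+KI=4\avg{\E+\D_iJ_i}\geq0.
 \label{eq:done}
\end{equation}

\begin{theorem}[Explicit lower bound]
\label{thm:main}
Let $\mu$ be any probability measure on $\R^2$, and let $I(t)$ be the Fisher information of $\mu*\gamma_t$. Then, for all $t>0$,
\begin{equation}
 \boxed{I(t)I''(t)\geq\frac{23}{25}\,[I'(t)]^2.}
\end{equation}
\end{theorem}

\begin{proof}
Inequality \eqref{eq:done} holds for every measure and every positive time, so dilation gives \eqref{eq:tau}. Since $I>0$ and $I'<0$, we may take $\tau=-I'/(KI)$. This yields $II''\geq(I')^2/K$, and $1/K>23/25$.
\end{proof}

\section{Power convexity and the remaining gap}

For $\alpha>0$, the sign of $(I^\alpha)''$ is that of $II''-(1-\alpha)(I')^2$. Theorem~\ref{thm:main} therefore shows that $I^\alpha$ is convex on $(0,\infty)$ for every probability measure on $\R^2$ and every
\begin{equation}
 \alpha\geq0.08.
\end{equation}
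The corresponding ranges are $\alpha\geq1/2$ in \cite{LG} and $\alpha\geq0.073236$ in \cite{AH}.

We have not closed the gap between $0.92$ and $0.926764$, and there is a reason to expect the last digits to be costly. The field \eqref{eq:J} vanishes wherever the gradient of $w$ does. A pointwise certificate with this property can also be integrated over a disc, for any smooth radial $w$ whose gradient vanishes on the boundary circle. Its constant is therefore limited by a problem on the disc, as well as by the problem in the plane.

A rough numerical integration for one radial profile suggests that this limit is at most about $0.927$. That estimate is not rigorous, and nothing above depends on it. If it is correct, a certificate of this kind can reach $0.926764$ only by being almost optimal on the disc, and going appreciably further requires an argument that fails there. A short proof of the full constant of \cite{AH} remains to be found.

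\end{document}
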